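\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ot}{\otimes}

\begin{document}

\title{Worst-case error exponents and moderate deviations\\
in hypothesis testing of correlated quantum states\\
with given factorization constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rouz\'e and Datta bounded the type II error in the discrimination of two
sequences of quantum states that obey the upper factorization property
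$\rho_n\le R\,\rho_{n-1}\ot\rho$, $\sigma_n\le S\,\sigma_{n-1}\ot\sigma$. For
faithful states $\rho=\rho_1$ and $\sigma=\sigma_1$ in finite dimension, we find
the best error exponents that this hypothesis can guarantee. We prove a finite
blocklength bound in terms of the $\alpha$-$z$ R\'enyi divergences with
$0<\alpha<1\le z$, and construct sequences which show that its Stein and
Hoeffding exponents are optimal. The worst-case Stein exponent is the positive
part of $\min\{D(\tau\|\sigma):D(\tau\|\rho)\le\log R\}-\log S$. Suppose that it
is positive, that $R>1$, and that $\rho$ and $\sigma$ do not commute. Then
requiring a type I error $\e^{-na_n^2}$, with $a_n\to0$ and
$\sqrt n\,a_n/\log n\to\infty$, lowers the worst-case exponent by
$(\kappa+o(1))\,a_n^{4/3}$, for an explicit $\kappa>0$. The corresponding loss is
of order $a_n$ for i.i.d.\ states, and at most of order $a_n^2$ if $R>1$ and
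$\rho,\sigma$ commute. As in the work of Rouz\'e and Datta, the states of a
sequence need not be marginals of one another.
\end{abstract}

\section{Introduction}

\subsection*{Quantum hypothesis testing}

A system of $n$ sites, each with Hilbert space $\cH$, is in one of two states
$\rho_n$ and $\sigma_n$. A test is an operator $0\le T\le\II$ on $\cH^{\ot n}$.
Its type I error is $\tr\rho_n(\II-T)$ and its type II error is $\tr\sigma_nT$.
The trade-off between the two is described by
\begin{equation}
\beta_n(\eps):=\min\{\tr\sigma_nT:\ 0\le T\le\II,\ \tr\rho_n(\II-T)\le\eps\},
\qquad 0<\eps<1 .
\end{equation}
For i.i.d.\ states $\rho^{\ot n}$ and $\sigma^{\ot n}$, the exponent
$-\frac1n\log\beta_n(\eps)$ is well understood. For fixed $\eps$ (the Stein
regime) it tends to the relative entropy $D(\rho\|\sigma)$ \cite{HP91,ON00}. For
$\eps=\e^{-nr}$ (the Hoeffding regime) its limit is given by the Petz R\'enyi
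divergences \cite{H07,N06}. For $\eps=\e^{-na_n^2}$ with $a_n\to0$ and
$\sqrt n\,a_n\to\infty$ (moderate deviations) it equals
$D(\rho\|\sigma)-\sqrt{2V(\rho\|\sigma)}\,a_n+o(a_n)$, where $V$ is the quantum
information variance \cite{CH18,CTT17}.

\subsection*{Correlated states and the factorization property}

Fix faithful states $\rho,\sigma$ on a finite-dimensional $\cH$, and constants
$R,S\ge1$. We call a pair of sequences of states $\{\rho_n\}$, $\{\sigma_n\}$
\emph{admissible} if $\rho_1=\rho$, $\sigma_1=\sigma$ and
\begin{equation}\label{fact}
\rho_n\le R\,\rho_{n-1}\ot\rho,\qquad \sigma_n\le S\,\sigma_{n-1}\ot\sigma
\qquad(n\ge2).
\end{equation}
This is the upper factorization property of Rouz\'e and Datta \cite{RD18}. It is
a one-step form of a condition of Hiai, Mosonyi and Ogawa, which holds for local
Gibbs states of translation-invariant finite-range spin chains and for finitely
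correlated states \cite{HMO07}. For $S=R$, Theorem 7 of \cite{RD18} gives
\begin{equation}\label{RD}
-\tfrac1n\log\beta_n(\e^{-nr})\ge D(\rho\|\sigma)-c\sqrt{2(\log R+r)}
\qquad\text{if }\log R+r\le c^2/2,
\end{equation}
and a bound linear in $\log R+r$ otherwise. Here $c$ is the largest value of
$|\log(\mu/\lambda)+D(\rho\|\sigma)|$ over eigenvalues $\lambda$ of $\rho$ and
$\mu$ of $\sigma$. For moderate deviations and small $c$ and $R$, their Theorem 9
gives a similar bound with a multiple of $\sqrt{V(\rho\|\sigma)}$ in place of $c$.

These bounds use nothing about the sequences except $\rho,\sigma,R,S$. The best
possible bound of this kind is
\begin{equation}
\beta_n^*(\eps):=\sup\{\beta_n(\eps):\ \{\rho_n\},\{\sigma_n\}\text{ admissible}\},
\end{equation}
and this is the quantity that we study.

For a given pair of sequences which factorize from above and below at every
block size, the error exponents are known in terms of regularized R\'enyi
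divergences \cite{HMO08,MO15}. Fang and Hayashi \cite{FH25} obtained regularized
formulas for convex compact sets of correlated hypotheses that are closed under
tensor products. Robustness of the Stein exponent for almost i.i.d.\ sources is
studied in \cite{GDDL26}. These works do not evaluate the worst case under
\eqref{fact}.

\subsection*{Our contribution}

\subsubsection*{Optimal Stein and Hoeffding exponents}

Theorem~\ref{thm:finite} shows that
$\beta_n^*(\e^{-nr})\le\e^{-nE(r)}$ for all $n$ and $r>0$. The function $E$,
defined in \eqref{E}, is a single-copy expression in the $\alpha$-$z$ R\'enyi
divergences of $\rho$ and $\sigma$. The bound implies Theorem 7 of \cite{RD18}.
Theorem~\ref{thm:exp} shows by a construction that $E(r)$ is the exact exponent
of $\beta_n^*$, for all $R,S\ge1$ and $r\ge0$. In the Stein regime,
\begin{equation}\label{E0}
E(0)=\Big(\min_{\tau:\,D(\tau\|\rho)\le\log R}D(\tau\|\sigma)-\log S\Big)_+ .
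\end{equation}
For $\rho\ne\sigma$ and $R\downarrow1$, the loss of order $\sqrt{\log R}$ in
\eqref{RD} is therefore unavoidable. Its sharp coefficient involves the
Kubo--Mori variance, which is smaller than $V(\rho\|\sigma)$ unless the states
commute (Remark~\ref{rem:small}).

Each divergence $D_{\alpha,z}$ with $0<\alpha<1\le z$ is the optimal constant in
a bound of this type (Corollary~\ref{cor:cutoff}). The $\alpha$-$z$ divergences
were given an operational meaning by Verhagen, Tomamichel and Haapasalo
\cite{VTH25}, in the conversion of pairs of flat states. There, as here, $z$
weighs the angles between two subspaces. Hayashi and Fang \cite{HF26} found the
case $z=1-\alpha$ in a different composite testing problem.

\subsubsection*{Moderate deviations}

Suppose that $R>1$, that $E(0)>0$, and that $\rho$ and $\sigma$ do not commute.
Theorem~\ref{thm:mod} states that
\begin{equation}
-\tfrac1n\log\beta_n^*(\e^{-na_n^2})=E(0)-\kappa\,a_n^{4/3}+o(a_n^{4/3})
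\end{equation}
whenever $a_n\to0$ and $\sqrt n\,a_n/\log n\to\infty$. This covers $a_n=n^{-t}$
for every $0<t<1/2$. The constant $\kappa>0$ is given by a double commutator.
The term $a_n^{4/3}$ has no classical counterpart: for commuting states the loss
is $O(a_n^2)$.

For vanishing type I error, one pair of sequences attains all of these
asymptotics at once. It can be chosen to have the lower factorization property
as well, with any constant greater than $1$ (Proposition~\ref{prop:single}).

\subsection*{Layout of the paper}

Section~\ref{sec:not} fixes notation and lists the known results that we use.
The finite blocklength bound is proved in Section~\ref{sec:finite}.
Section~\ref{sec:constr} provides the tools for constructing admissible pairs.
They are applied to the Stein and Hoeffding regimes in Section~\ref{sec:exp} and
to moderate deviations in Section~\ref{sec:mod}. Section~\ref{sec:lower} adds
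lower factorization. Two lemmas are proved in the appendices.

\section{Notations and Definitions}\label{sec:not}

\subsection*{Operators and divergences}

Throughout, $d=\dim\cH<\infty$, the states $\rho$ and $\sigma$ are faithful, and
\[
x:=\log R,\qquad y:=\log S,\qquad \Xi:=\log\rho-\log\sigma .
\]
We write $\nu$ for the smallest eigenvalue of $\sigma$, so that
$\sigma\ge\nu\rho$. Schatten norms are denoted by $\|\cdot\|_p$. We set
$A^0=\II$ for $A\ge0$, and $\bar P=P/\tr P$ for a non-zero projection $P$. The
relative entropy is $D(\tau\|\omega)=\tr\tau(\log\tau-\log\omega)$, and
$V(\rho\|\sigma)=\tr\rho\,\Xi^2-D(\rho\|\sigma)^2$.

The $\alpha$-$z$ R\'enyi divergence \cite{AD15,JOPP12} is
\[
D_{\alpha,z}(\rho\|\sigma):=\frac1{\alpha-1}\log
\tr\big(\rho^{\frac{\alpha}{2z}}\sigma^{\frac{1-\alpha}{z}}\rho^{\frac{\alpha}{2z}}\big)^z .
\]
On the triangle $\Delta=\{(a,b):a,b\ge0,\ a+b\le1\}$ we define
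\begin{equation}
F(a,b):=-2\log\big\|\rho^{a/2}\sigma^{b/2}\big\|_{2/(a+b)} .
\end{equation}
Then $F(a,0)=F(0,b)=0$, and for $a,b>0$,
\begin{equation}\label{FD}
F(a,b)=b\,D_{\alpha,z}(\rho\|\sigma),\qquad a=\frac\alpha z,\quad b=\frac{1-\alpha}z .
\end{equation}

The limit $z\to\infty$ is described by
\[
\psi(\alpha):=\log\tr\e^{\log\sigma+\alpha\Xi},\qquad
\tau_\alpha:=\e^{\log\sigma+\alpha\Xi-\psi(\alpha)} .
\]
The function $\psi$ satisfies $\psi''>0$ when $\rho\neq\sigma$. Put
$\theta=\alpha/(1-\alpha)$. The Lie--Trotter formula and the Gibbs variational
principle give the log-Euclidean divergence (see \cite{MO17}):
\begin{equation}\label{f0}
f_0(\theta):=\lim_{z\to\infty}D_{\alpha,z}(\rho\|\sigma)=-\frac{\psi(\alpha)}{1-\alpha}
=\min_\tau\,[D(\tau\|\sigma)+\theta D(\tau\|\rho)] .
\end{equation}
By the minimax theorem,
\begin{equation}\label{H}
H:=\min_{\tau:\,D(\tau\|\rho)\le x}D(\tau\|\sigma)=\sup_{\theta>0}\,[f_0(\theta)-\theta x] .
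\end{equation}

\subsection*{Known results}

Besides standard matrix inequalities and Fannes' inequality, we use the
following facts. Here $\tau$ is a state and $\omega$ is a faithful state.
\begin{itemize}
\item[(A)] If $A,B\ge0$ and $0\le s\le1$, some test $T$ satisfies
$\tr A(\II-T)+\tr BT\le\tr A^sB^{1-s}$ \cite{A07}.
\item[(B)] If tests $T_j$ satisfy $\liminf_j\tr\tau^{\ot j}T_j>0$, then
$\tr\omega^{\ot j}T_j\ge\e^{-jD(\tau\|\omega)-o(j)}$ \cite{ON00}.
\item[(C)] If $\gamma>D(\tau\|\omega)$, there are states
$\hat\tau_m\le\e^{m\gamma}\omega^{\ot m}$ with
$\|\hat\tau_m-\tau^{\ot m}\|_1\to0$ \cite{D09,TCR09}.
\item[(D)] For $0\le s\le1$, the quantity $\tr\tau^{1+s}\omega^{-s}$ does not
increase when the same measurement is applied to both states \cite{P86}.
\item[(E)] Let $\omega_j=\int\tau^{\ot j}\,\mathrm d\tau$, where $\mathrm d\tau$
is the Hilbert--Schmidt probability measure on the states on $\cH$. Every
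permutation-invariant state on $\cH^{\ot j}$ is at most $(j+1)^{d^2}\omega_j$
\cite{CKR09}. Since $\omega_j$ commutes with $U^{\ot j}$ for every unitary $U$,
it commutes with every permutation-invariant operator, by Schur--Weyl duality.
\end{itemize}

\section{Finite blocklength hypothesis testing}\label{sec:finite}

For $r\ge0$ let
\begin{equation}\label{E}
E(r):=\sup\Big\{\frac{F(a,b)-ax-by-sr}{1-s}:\ 0\le s<1,\ \ 0\le a\le s,\ \ 0\le b\le1-s\Big\}.
\end{equation}
This function is non-negative, non-increasing and lower semicontinuous.
Iterating \eqref{fact} shows that every admissible pair satisfies
\begin{equation}\label{dom}
\rho_n\le R^n\rho^{\ot n},\qquad\sigma_n\le S^n\sigma^{\ot n}.
\end{equation}

\begin{theorem}[Finite blocklength bound]\label{thm:finite}
Let $\rho_n,\sigma_n$ be states satisfying \eqref{dom}, and let $0<\eps<1$. Then
\begin{equation}\label{main}
\beta_n(\eps)\le\exp\Big(-nE\big(\tfrac1n\log\tfrac1\eps\big)\Big).
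\end{equation}
In particular, for $0<\alpha<1\le z$,
\begin{equation}\label{linear}
-\log\beta_n(\eps)\ge n\Big(D_{\alpha,z}(\rho\|\sigma)-\frac{\alpha}{1-\alpha}\log R-\log S\Big)
-\Big(\frac z{1-\alpha}-1\Big)\log\frac1\eps .
\end{equation}
\end{theorem}

\begin{proof}
Fix $s,a,b$ as in \eqref{E}, put $p=2/(a+b)$, and let
$Z=\tr\rho_n^s\sigma_n^{1-s}$. Write
\[
\rho_n^{s/2}\sigma_n^{(1-s)/2}
=\rho_n^{(s-a)/2}\cdot\rho_n^{a/2}\sigma_n^{b/2}\cdot\sigma_n^{(1-s-b)/2}.
\]
Because $\rho_n$ and $\sigma_n$ have unit trace, the outer factors have norm $1$
in the Schatten norms of orders $2/(s-a)$ and $2/(1-s-b)$. H\"older's inequality
gives
\[
Z=\|\rho_n^{s/2}\sigma_n^{(1-s)/2}\|_2^2\le\|\rho_n^{a/2}\sigma_n^{b/2}\|_p^2 .
\]
For $A,B\ge0$, the quantity
$\|A^{a/2}B^{b/2}\|_p^2=\|B^{b/2}A^aB^{b/2}\|_{p/2}=\|A^{a/2}B^bA^{a/2}\|_{p/2}$
is non-decreasing in $A$ and in $B$, since the powers $a$ and $b$ are operator
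monotone. Hence \eqref{dom} yields
\[
Z\le\exp\big(-n[F(a,b)-ax-by]\big).
\]
Apply (A) to $\rho_n$ and $\gamma\sigma_n$, where $\gamma^{1-s}Z=\eps$. The
resulting test has type I error at most $\eps$ and type II error at most
$\eps/\gamma=(Z\eps^{-s})^{1/(1-s)}$. This proves \eqref{main}. The choice
$s=1-b$, together with \eqref{FD}, gives \eqref{linear}.
\end{proof}

\begin{remark}
The case $a+b=1$ is the estimate by Petz divergences used in \cite{HMO08,RD18}.
With $S=R$, $a=s=1-t$, $b=t$ and Hoeffding's inequality
$F(1-t,t)\ge tD(\rho\|\sigma)-t^2c^2/2$, optimizing over $0<t\le1$ gives Theorem
7 of \cite{RD18}, improved by a factor $\eps$. The new step is the use of
$\tr\rho_n=\tr\sigma_n=1$, which makes the whole triangle $\Delta$ available.
\end{remark}

\section{Constructing states with the factorization property}\label{sec:constr}

\subsection{Gradual conditioning}

One can view \eqref{fact} as describing an i.i.d.\ source under postselection, in
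which a fraction $1/R$ of the runs survives each step. The next lemma shows that
any selection which is at least this fast can be slowed down to this speed.

\begin{lemma}\label{lem:cond}
Let $t_0\ge1$ and $A_0=1$. Suppose that operators $A_t$ on $\cH^{\ot t}$ satisfy
\begin{equation}\label{sel}
0\le A_t\le A_{t-1}\ot\rho,\qquad\tr A_t\le R^{t_0-t}\qquad(t\ge1).
\end{equation}
Then there are states $\rho_n$ with $\rho_1=\rho$ and
$\rho_n\le R\,\rho_{n-1}\ot\rho$ such that, for $n\ge t_0$,
\[
\rho_n\ge R^{n-t_0}A_k\ot\rho^{\ot(n-k)}
\quad\text{whenever }k\le n\text{ and }\tr A_k\le R^{t_0-n}.
\]
In particular, $\rho_n\ge R^{n-t_0}A_n$. The same holds with $(\sigma,S)$ in
place of $(\rho,R)$.
\end{lemma}

\begin{proof}
The operators $A_k\ot\rho^{\ot(n-k)}$, $k=0,\dots,n$, decrease with $k$.
Interpolate them linearly to a decreasing path $A^{(n)}_\xi$, $\xi\in[0,n]$. The
function $g(\xi)=\tr A^{(n)}_\xi$ does not depend on $n$. It is continuous and
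non-increasing, with $g(0)=1$ and $g(n)\le g_n:=\min\{1,R^{t_0-n}\}$. Let
$\xi_n\le n$ be the least solution of $g(\xi)=g_n$, and put
$\rho_n=A^{(n)}_{\xi_n}/g_n$. Then $\xi_1=0$, so $\rho_1=\rho$. Since
$\xi_{n-1}\le\xi_n$,
\[
g_n\rho_n\le A^{(n)}_{\xi_{n-1}}=g_{n-1}\,\rho_{n-1}\ot\rho\le Rg_n\,\rho_{n-1}\ot\rho .
\]
Finally, $g(k)\le g_n$ implies $\xi_n\le k$, which gives the lower bound.
\end{proof}

If $0\le G\le\rho^{\ot m}$ and $\tr G\le R^{-m}$, then \eqref{sel} holds with
$t_0=m$ for
\begin{equation}\label{periodic}
A_t=G^{\ot j}\ot\rho^{\ot(t-jm)},\qquad j=\lfloor t/m\rfloor .
\end{equation}

\subsection{Flat pairs}

A \emph{flat pair} of length $m$ consists of two projections $P,Q$ on
$\cH^{\ot m}$ of the same rank $k$, with $PQ\ne0$, such that the range of $P$
lies in one eigenspace of $\rho^{\ot m}$ and the range of $Q$ lies in one
eigenspace of $\sigma^{\ot m}$. Its \emph{cost} $(u,v,w)\in[0,\infty)^3$ is
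defined by
\[
\rho^{\ot m}P=\e^{-u}\bar P,\qquad\sigma^{\ot m}Q=\e^{-v}\bar Q,\qquad
\|PQ\|_1=k\,\e^{-w/2}.
\]
Tensor products of flat pairs are flat pairs, and their lengths and costs add.

\begin{lemma}\label{lem:flat}
Let $(a,b)\in\Delta$ and $m\ge1$.
\begin{itemize}
\item[(i)] Every flat pair of length $m$ satisfies $au+bv+w\ge mF(a,b)$.
\item[(ii)] There is a flat pair of length $m$, with $P$ and $Q$ permutation
invariant, such that $au+bv+w\le mF(a,b)+5d\log(m+1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p=2/(a+b)\in[2,\infty]$ and $M=(\rho^{a/2}\sigma^{b/2})^{\ot m}$, so that
$\|M\|_p=\e^{-mF(a,b)/2}$.

(i) Let $\lambda=\e^{-u}/k$ and $\mu=\e^{-v}/k$ be the two eigenvalues. Since
$PQ$ has rank at most $k$,
\[
\|M\|_p\ge\|PMQ\|_p=\lambda^{a/2}\mu^{b/2}\|PQ\|_p
\ge\lambda^{a/2}\mu^{b/2}k^{1/p-1}\|PQ\|_1=\e^{-(au+bv+w)/2}.
\]

(ii) Let $P_\lambda$ and $Q_\mu$ be the spectral projections of $\rho^{\ot m}$ and
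$\sigma^{\ot m}$. There are at most $(m+1)^d$ of each, and
$M=\sum_{\lambda,\mu}\lambda^{a/2}\mu^{b/2}P_\lambda Q_\mu$. So for some
$\lambda,\mu$,
\[
\lambda^{a/2}\mu^{b/2}\|P_\lambda Q_\mu\|_p\ge(m+1)^{-2d}\|M\|_p .
\]
Let $c_1\ge c_2\ge\cdots$ be the singular values of $P_\lambda Q_\mu$, padded
with zeros, and let $k$ be the largest index that maximizes $k^{1/p}c_k$. Then
$c_k>c_{k+1}$, and $c_j\le(k/j)^{1/p}c_k$ for all $j$. As
$\sum_{j\le d^m}1/j\le1+m\log d\le(m+1)^d$, we get
\[
\|P_\lambda Q_\mu\|_p\le(m+1)^{d/2}k^{1/p}c_k .
\]
Let $P$ and $Q$ be the spectral projections of $P_\lambda Q_\mu P_\lambda$ and
$Q_\mu P_\lambda Q_\mu$ for the interval $[c_k^2,1]$. They are permutation
invariant and have rank $k$. The non-zero singular values of $PQ$ are
$c_1,\dots,c_k$, so $\e^{-w/2}\ge c_k$. Therefore
\[
\e^{-(au+bv+w)/2}\ge\lambda^{a/2}\mu^{b/2}k^{1/p}c_k\ge(m+1)^{-5d/2}\|M\|_p . \qedhere
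\]
\end{proof}

States that contain a flat pair are hard to distinguish, in the following sense.

\begin{lemma}\label{lem:test}
Let $(P,Q)$ be a flat pair of length $m\le n$ and cost $(u,v,w)$. Let
$\tilde P,\tilde Q\ge0$ be within $\e^{-w}/8$ of $\bar P,\bar Q$, respectively, in
trace norm. Suppose that, for some $p,q>0$,
\[
\rho_n\ge p\,\tilde P\ot\rho^{\ot(n-m)},\qquad\sigma_n\ge q\,\tilde Q\ot\sigma^{\ot(n-m)}.
\]
Then $\beta_n(\eps)\ge q\,\nu^{n-m}\e^{-w}/8$ for every $\eps\le p\,\e^{-w}/8$.
\end{lemma}

\begin{proof}
Let $T$ have type I error at most $\eps$. Define a test $T'$ on $\cH^{\ot m}$ by
$\tr AT'=\tr(A\ot\rho^{\ot(n-m)})T$ for all $A$. Then
$\tr\tilde P(\II-T')\le\e^{-w}/8$, so $\tr\bar P(\II-T')\le\e^{-w}/4$. By the
Cauchy--Schwarz inequality,
\[
\e^{-w/2}\le\frac{\|P(\II-T')Q\|_1+\|PT'Q\|_1}{k}
\le\sqrt{\tr\bar P(\II-T')}+\sqrt{\tr\bar QT'} .
\]
Hence $\tr\bar QT'\ge\e^{-w}/4$ and $\tr\tilde QT'\ge\e^{-w}/8$. Since
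$\sigma\ge\nu\rho$, we have $\tr\sigma_nT\ge q\,\nu^{n-m}\tr\tilde QT'$.
\end{proof}

\section{Optimal Stein and Hoeffding exponents}\label{sec:exp}

\begin{theorem}[Worst-case exponents]\label{thm:exp}
Let $R,S\ge1$. Let $\eps_n\in(0,1)$ satisfy $\limsup_n\eps_n<1$ and
$\frac1n\log\frac1{\eps_n}\to r\in[0,\infty)$. Then
\[
\lim_{n\to\infty}-\frac1n\log\beta_n^*(\eps_n)=E(r).
\]
Moreover, $E(0)=(H-y)_+$, which is \eqref{E0}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:finite} and lower semicontinuity, the limit inferior is at
least $E(r)$. It remains to construct admissible pairs.

\medskip\noindent\emph{The case $r>0$.} Fix $h>E(r)$. We claim that some flat
pair, of length $m$ say, satisfies
\begin{equation}\label{good}
(u-mx)_++w<mr,\qquad(v-my)_++w<mh .
\end{equation}
Let $\mathcal C$ be the closure of the set of costs per site
$(u',v',w')=(u,v,w)/m$ of all flat pairs. Taking tensor products shows that
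$\mathcal C$ is convex. If the claim fails, the convex set
\[
\{(w'-r,\ u'-x+w'-r,\ w'-h,\ v'-y+w'-h):(u',v',w')\in\mathcal C\}
\]
misses the open negative orthant. Some probability vector then has non-negative
inner product with all of its points. Write this vector as
$(s-a,\ a,\ 1-s-b,\ b)$. We obtain
$a(u'-x)+b(v'-y)+w'\ge sr+(1-s)h$ on $\mathcal C$, and Lemma~\ref{lem:flat}(ii)
with $m\to\infty$ gives
\[
F(a,b)-ax-by\ge sr+(1-s)h .
\]
If $s<1$, this contradicts $h>E(r)$. If $s=1$, then $b=0$ and $F(a,b)=0$, which
contradicts $r>0$. The claim follows.

Take a pair satisfying \eqref{good}. Apply Lemma~\ref{lem:cond} to
\eqref{periodic} with $G=\min\{\e^{-u},R^{-m}\}\bar P$, and likewise for $\sigma$
with $\min\{\e^{-v},S^{-m}\}\bar Q$. This gives an admissible pair such that, for
$n\ge m$ and $j=\lfloor n/m\rfloor$,
\begin{align*}
\rho_n&\ge R^{-m}\e^{-j(u-mx)_+}\,\bar P^{\ot j}\ot\rho^{\ot(n-jm)},\\
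\sigma_n&\ge S^{-m}\e^{-j(v-my)_+}\,\bar Q^{\ot j}\ot\sigma^{\ot(n-jm)} .
\end{align*}
Now use Lemma~\ref{lem:test} with the flat pair $(P^{\ot j},Q^{\ot j})$. By the
first inequality in \eqref{good}, it applies to $\eps_n$ for large $n$, and
\begin{equation}\label{rate}
\limsup_{n\to\infty}-\frac1n\log\beta_n(\eps_n)\le\frac{(v-my)_++w}{m}.
\end{equation}
The right side is less than $h$. Let $h\downarrow E(r)$.

\medskip\noindent\emph{The case $r=0$.} Taking $s=1-b$ and $z\to\infty$ in
\eqref{E}, and using \eqref{f0} and \eqref{H}, gives $E(0)\ge(H-y)_+$. Both
assertions will follow if, for each $\delta>0$, we find an admissible pair with
\begin{equation}\label{stein}
\limsup_{n\to\infty}-\frac1n\log\beta_n(\eps)\le(H-y)_++2\delta
\qquad\text{for all }\eps\in(0,1).
\end{equation}
If $R>1$, mix the minimizer in \eqref{H} with a little of $\rho$ to get a state
$\tau$ with $D(\tau\|\rho)<x$ and $D(\tau\|\sigma)<H+\delta$. By (C), there are
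states $\hat\rho\le R^m\rho^{\ot m}$ and
$\hat\tau\le\e^{m(H+\delta)}\sigma^{\ot m}$, both within $o(1)$ of $\tau^{\ot m}$
as $m\to\infty$. If $R=1$, the same holds with $\tau=\rho$ and
$\hat\rho=\rho^{\ot m}$. Put
\[
\hat\sigma=(1-\pi)\sigma^{\ot m}+\pi\hat\tau,\qquad
\pi=\tfrac12\min\{1,(S^m-1)\e^{-m(H+\delta)}\}.
\]
Then $\frac12\sigma^{\ot m}\le\hat\sigma\le S^m\sigma^{\ot m}$ and
$\hat\sigma\ge\frac12\e^{-m(H+\delta-y)_+}\hat\tau$. Thus
$D(\hat\tau\|\hat\sigma)\le m(H+\delta-y)_++\log2$. Since
$\|\log\hat\sigma\|_\infty=O(m)$, Fannes' inequality gives
$D(\hat\rho\|\hat\sigma)=D(\hat\tau\|\hat\sigma)+o(m)$. Fix $m$ so large that
$D(\hat\rho\|\hat\sigma)\le m[(H-y)_++2\delta]$.

Apply Lemma~\ref{lem:cond} to \eqref{periodic} with $G=R^{-m}\hat\rho$, and
likewise for $\sigma$ with $S^{-m}\hat\sigma$. The choice $k=jm$ in the lemma gives
$\rho_{(j+1)m}\ge\hat\rho^{\ot j}\ot\rho^{\ot m}$. Both sides are states, so they
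are equal. Consequently, for $j=\lfloor n/m\rfloor-1\ge0$,
\[
\rho_n\le R^m\hat\rho^{\ot j}\ot\rho^{\ot(n-jm)},\qquad
\sigma_n\ge\tfrac12S^{-m}\nu^{2m}\,\hat\sigma^{\ot j}\ot\rho^{\ot(n-jm)} .
\]
The first inequality follows from \eqref{fact}, and the second from the case
$k=n$ of the lemma. Given a test $T$ with type I error at most $\eps$, define $T'$
on $\cH^{\ot jm}$ as in the proof of Lemma~\ref{lem:test}. Then
$\tr\hat\rho^{\ot j}T'\ge(1-\eps)R^{-m}$, and (B) gives
$\tr\sigma_nT\ge\e^{-jD(\hat\rho\|\hat\sigma)-o(j)}$. This proves \eqref{stein}.
\end{proof}

The construction also identifies each $D_{\alpha,z}$ as a generalized cutoff
rate, in the sense introduced by Csisz\'ar \cite{C95} and used for the Petz
divergences in \cite{MH11}.

\begin{corollary}\label{cor:cutoff}
Let $0<\alpha<1\le z$. If \eqref{linear} holds with a number $D'$ in place of
$D_{\alpha,z}(\rho\|\sigma)$, for $S=1$ and all $R$, $n$, $\eps$ and admissible
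pairs, then $D'\le D_{\alpha,z}(\rho\|\sigma)$.
\end{corollary}

\begin{proof}
Take $(a,b)$ as in \eqref{FD} and the flat pair of Lemma~\ref{lem:flat}(ii).
Choose $x=u/m$ and $y=0$. Then \eqref{rate} holds with $\eps_n=\e^{-nr}$ for every
$r>w/m$. Hence
\[
mD'\le v+w+\frac ab\,u+\Big(\frac1b-1\Big)w=\frac{au+bv+w}{b}
\le mD_{\alpha,z}(\rho\|\sigma)+\frac{5d}b\log(m+1).
\]
Let $m\to\infty$.
\end{proof}

\begin{remark}\label{rem:small}
Let $\rho\ne\sigma$. Expanding $\psi$ at $\alpha=1$ in \eqref{H} gives, for
$S=R\downarrow1$,
\[
E(0)=D(\rho\|\sigma)-\sqrt{2V_{\rm KM}\log R}+O(\log R),
\]
where
$V_{\rm KM}=\psi''(1)=\int_0^1\tr\rho^t\,\Xi\,\rho^{1-t}\,\Xi\,\mathrm dt-D(\rho\|\sigma)^2$
is the Kubo--Mori variance. Comparing logarithmic and arithmetic means of the
eigenvalues of $\rho$ shows that $V_{\rm KM}\le V(\rho\|\sigma)$, with equality
only for commuting states. Also $V(\rho\|\sigma)\le c^2$. So \eqref{RD} has the
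right order in $\log R$ at $r=0$, and $\sqrt{V_{\rm KM}}$ is the sharp replacement
for $c$ in this limit.
\end{remark}

\section{Moderate deviations}\label{sec:mod}

In this section $R>1$ and $E(0)>0$. Then $H>y\ge0$, so
$0<x<D(\sigma\|\rho)$. With $\theta=\alpha/(1-\alpha)$, differentiation of
\eqref{f0} gives
\[
f_0'(\theta)=D(\tau_\alpha\|\rho),\qquad f_0''(\theta)=-(1-\alpha)^3\psi''(\alpha)<0 .
\]
There is thus a unique $\alpha_0\in(0,1)$ with $D(\tau_{\alpha_0}\|\rho)=\log R$.
The corresponding $\theta_0$ satisfies $f_0'(\theta_0)=x$ and
$H=f_0(\theta_0)-\theta_0x$.

If $\rho$ and $\sigma$ commute, $D_{\alpha,z}$ does not depend on $z$, and
\eqref{linear} with $z=1$ gives
\begin{equation}\label{comm}
-\tfrac1n\log\beta_n^*(\e^{-na_n^2})\ge E(0)-\theta_0a_n^2 .
\end{equation}
For non-commuting states the loss is larger. Define
\begin{equation}\label{J}
J_\alpha:=\tr\tau_\alpha\big[\Xi,[\Xi,\log\tau_\alpha]\big]
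=\sum_{i,j}(p_i-p_j)(\log p_i-\log p_j)\,|\Xi_{ij}|^2,
\end{equation}
where the $p_i$ are the eigenvalues of $\tau_\alpha$ and the $\Xi_{ij}$ are matrix
elements in its eigenbasis. Since
$[\Xi,\log\tau_\alpha]=[\log\rho,\log\sigma]$, we have $J_\alpha>0$ exactly when
$\rho$ and $\sigma$ do not commute.

\begin{theorem}[Worst-case moderate deviations]\label{thm:mod}
Suppose that $R>1$, $E(0)>0$ and $\rho\sigma\ne\sigma\rho$. Let
\[
\kappa:=\Big(\frac{9\,\alpha_0^2\,J_{\alpha_0}}{32\,(1-\alpha_0)}\Big)^{1/3}.
\]
\begin{itemize}
\item[(i)] There is $r_0>0$ such that, for all $n$ and all $\e^{-nr_0}\le\eps<1$,
\[
-\log\beta_n^*(\eps)\ge nE(0)-\kappa\,n^{1/3}\big(\log\tfrac1\eps\big)^{2/3}.
\]
\item[(ii)] If $a_n\to0$ and $\sqrt n\,a_n/\log n\to\infty$, then
\[
-\frac1n\log\beta_n^*(\e^{-na_n^2})=E(0)-\kappa\,a_n^{4/3}+o(a_n^{4/3}).
\]
\end{itemize}
\end{theorem}

\begin{example}
Let $\mathsf X,\mathsf Z$ be Pauli matrices and $t>0$. Take
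$\rho\propto\e^{\sqrt2\,t\mathsf Z}$, $\sigma\propto\e^{\sqrt2\,t\mathsf X}$,
$R=\cosh(\sqrt2\,t)/\cosh t$ and $1\le S<R$. Then $\alpha_0=1/2$,
$E(0)=\log(R/S)$, $J_{1/2}=16t^3\tanh t$ and $\kappa=t\,(\frac94\tanh t)^{1/3}$.
\end{example}

The proof uses two lemmas. The first, proved in Appendix~\ref{app:exp}, describes
the approach of $D_{\alpha,z}$ to its limit. Put
\[
f(\theta,b):=F(\theta b,b)/b=D_{\alpha,z}(\rho\|\sigma),\qquad
\alpha=\frac\theta{1+\theta},\quad z=\frac{1-\alpha}{b}.
\]

\begin{lemma}\label{lem:exp}
The function $f$ extends to a real analytic function of
$(\theta,b)\in(0,\infty)\times\mathbb R$ that is even in $b$. Locally uniformly in
$\theta$,
\[
f(\theta,b)=f_0(\theta)-\frac{\alpha^2J_\alpha}{24(1-\alpha)}\,b^2+O(b^4).
\]
\end{lemma}

The periodic construction \eqref{periodic} is too wasteful here. Short blocks
accumulate the logarithmic losses of Lemma~\ref{lem:flat}, and long blocks delay
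the selection. We will use a few long blocks and start the selection inside each
block before it is complete. The second lemma, proved in Appendix~\ref{app:early},
provides tests which do this while hardly disturbing the target state.

\begin{lemma}\label{lem:early}
There is a constant $C$, depending only on $\rho$, with the following property.
Let $P$ be a permutation-invariant projection on $\cH^{\ot m}$ with
$\tr\rho^{\ot m}P=\e^{-u}>0$, and let $0<\ell\le m/4$. For each $1\le j\le m$ there
is a projection $T_j$ on $\cH^{\ot j}$, commuting with $\rho^{\ot j}$, such that
\[
\tr\rho^{\ot j}T_j\le\e^{-ju/m+C\sqrt{m\ell}},\qquad
\tr\bar P\big((\II-T_j)\ot\II\big)\le(m+1)^{2d^2}\e^{-\ell}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mod}]
Let $\eta=\alpha_0^2J_{\alpha_0}/(24(1-\alpha_0))$, so that
$\kappa=3(\eta/4)^{1/3}$. By Lemma~\ref{lem:exp},
\begin{equation}\label{fb}
f(\theta_0,b)-\theta_0x=H-\eta b^2+O(b^4).
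\end{equation}
For (i), put $r=\frac1n\log\frac1\eps$ and $b=(r/2\eta)^{1/3}$. If $r$ is small,
\eqref{linear} applies with $\alpha=\alpha_0$ and $z=(1-\alpha_0)/b$, and gives
\[
-\tfrac1n\log\beta_n^*(\eps)\ge E(0)-\eta b^2-r/b+r+O(b^4)
=E(0)-\kappa r^{2/3}+r+O(r^{4/3}).
\]
This proves (i), and hence the inequality ``$\ge$'' in (ii).

For the reverse inequality we construct an admissible pair for each large $n$.
Fix $\delta\in(0,1)$, and define $L$, $b$ and $\Gamma$ by
\[
L=na_n^2,\qquad 2\eta nb^3=(1-\delta)L,\qquad\Gamma=4L+5d\,b^{-1}\log(n+1).
\]
Then $b\to0$ and $\log^2n=o(nb^3)$. Moreover, $\log(n/\Gamma)$ is at most both
$O(\log\frac1b)$ and $\log n$. It follows that
\begin{equation}\label{scales}
nb^4=o(\Gamma),\qquad\Gamma=o(nb^2),\qquad\Gamma\log(n/\Gamma)=o(nb^2).
\end{equation}
Below, $K\ge4$ is a large constant. It is fixed in Step 2, before we let
$n\to\infty$.

\medskip\noindent\emph{Step 1: one block.} Let $I=[\theta_0/2,2\theta_0]$. Choose
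$C_0$ such that $-C_0\le\partial_\theta^2f\le-1/C_0$ on $I$ for all small $b$.
Suppose that $K\Gamma\le m\le n$ and $\theta\pm K^{-1/2}\in I$.
Lemma~\ref{lem:flat} gives a permutation-invariant flat pair of length $m$ with
\begin{align}
v+\theta u+w/b&\le mf(\theta,b)+\Gamma,\label{up}\\
v+\theta'u+w/b'&\ge mf(\theta',b').\label{low}
\end{align}
Here \eqref{low} holds for all $\theta',b'>0$ with $(1+\theta')b'\le1$, and for
every flat pair of length $m$. Subtract \eqref{up} from \eqref{low} with $b'=b$ and
$\theta'=\theta\pm\sqrt{\Gamma/m}$. With $C_1=1+C_0/2$, Taylor's formula gives
\begin{equation}\label{u}
|u-m\,\partial_\theta f(\theta,b)|\le C_1\sqrt{m\Gamma}.
\end{equation}
Subtracting \eqref{up} from twice \eqref{low}, with $(\theta',b')=(\theta,2b)$,
gives
\begin{equation}\label{v}
v\ge m\,[2f(\theta,2b)-f(\theta,b)]-\theta u-\Gamma .
\end{equation}

\medskip\noindent\emph{Step 2: a chain of blocks.} Let $C_2$ be a constant for
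which Lemma~\ref{lem:early} holds for both $\rho$ and $\sigma$. Put
\[
B=C_1+3C_2,\qquad n_0=n-\big\lceil(2K+2B\sqrt{2K}/x)\,\Gamma\big\rceil .
\]
Split $n_0$ into $N=O(\log(n/\Gamma))$ integer lengths $m_1,\dots,m_N$ such that
\[
m_i\ge K\Gamma,\qquad m_1,m_N\le2K\Gamma,\qquad\tfrac18\le m_{i+1}/m_i\le8 .
\]
To do so, start from $\lceil K\Gamma\rceil$ at both ends, double the lengths
towards the middle, and put the remainder in a central block.

We choose flat pairs $(P_i,Q_i)$ of length $m_i$ and cost $(u_i,v_i,w_i)$ one
after another. Define the surpluses
\[
U_i=\sum_{j\le i}(u_j-m_jx),\qquad V_i=\sum_{j\le i}(v_j-m_jy),\qquad U_0=0 .
\]
The $i$th pair is the one given by Step 1 for the parameter $\theta_i$ that solves
\begin{equation}\label{steer}
m_i\,\partial_\theta f(\theta_i,b)=m_ix+B\sqrt{m_i\Gamma}-U_{i-1}.
\end{equation}
Provided that $\theta_i$ exists and Step 1 applies, \eqref{u} gives
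\begin{equation}\label{U}
3C_2\sqrt{m_i\Gamma}\le U_i\le2B\sqrt{m_i\Gamma}.
\end{equation}
We check the proviso by induction. By \eqref{U} for $i-1$, or by $U_0=0$, the
right side of \eqref{steer} is within $6B\sqrt{m_i\Gamma}$ of $m_ix$. Also
$\partial_\theta f(\theta_0,b)=x+O(b^2)$, and $b^2=o(\sqrt{\Gamma/m_i})$ by
\eqref{scales}. So for large $K$ and $n$, the solution exists and satisfies
\begin{equation}\label{theta}
|\theta_i-\theta_0|\le7BC_0\sqrt{\Gamma/m_i}\le7BC_0K^{-1/2}.
\end{equation}
In particular, Step 1 applies.

The quantities $|\theta_i-\theta_0|$, $|u_i/m_i-x|$ and $\Gamma/m_i$ are
$O(K^{-1/2})$, with constants independent of $K$. Thus \eqref{v} gives
$v_i/m_i\ge H-O(K^{-1/2})-o(1)$. Recall that $H-y=E(0)>0$. We fix $K$ so large
that, for large $n$ and all $i$,
\begin{equation}\label{V}
v_i-m_iy\ge\tfrac12E(0)\,m_i\ge3C_2\sqrt{m_i\Gamma},
\qquad\text{and hence}\qquad V_i\ge3C_2\sqrt{m_i\Gamma}.
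\end{equation}

\medskip\noindent\emph{Step 3: the total cost.} Let $P=\bigotimes_iP_i$ and
$Q=\bigotimes_iQ_i$. This is a flat pair of length $n_0$. From now on $(u,v,w)$
denotes its cost and $k$ its rank. By \eqref{up}, \eqref{u}, \eqref{theta} and
Taylor's formula,
\[
v_i+\theta_0u_i+w_i/b\le m_if(\theta_i,b)+(\theta_0-\theta_i)u_i+\Gamma
\le m_if(\theta_0,b)+O(\Gamma).
\]
Sum over $i$. Since $u=n_0x+U_N=nx+O(\Gamma)$, \eqref{fb} and \eqref{scales} give
\[
v+w/b\le nH-\eta nb^2+o(nb^2).
\]
For each fixed $\lambda>0$, applying \eqref{low} to $(P,Q)$ gives
\[
v+w/(\lambda b)\ge nH-\eta\lambda^2nb^2-o(nb^2).
\]
The difference of these inequalities is
$(1-1/\lambda)\,w\le\eta(\lambda^2-1)nb^3+o(nb^3)$. Letting $\lambda$ tend to $1$
from each side, we conclude that
\begin{equation}\label{vw}
w=(2\eta+o(1))\,nb^3=(1-\delta+o(1))L,\qquad v\le nH-(3\eta+o(1))\,nb^2 .
\end{equation}

\medskip\noindent\emph{Step 4: selection site by site.} For $j<m_i$, let
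$T_{i,j}$ be the projection that Lemma~\ref{lem:early} associates with $P_i$ and
$\ell=4L$. This is allowed because $\ell\le\Gamma\le m_i/4$. Put $T_{i,m_i}=P_i$,
which has the same properties. For $t=m_1+\dots+m_{i-1}+j$ with $1\le j\le m_i$,
let
\[
\Pi_t=P_1\ot\cdots\ot P_{i-1}\ot T_{i,j}.
\]
This projection commutes with $\rho^{\ot t}$, and $\Pi_{n_0}=P$. If $i\ge2$, then
$U_{i-1}$ and $U_i$ are both at least $C_2\sqrt{m_i\Gamma}$, by \eqref{U}. So
\[
\tr\rho^{\ot t}\Pi_t\le
\exp\Big(-tx-\Big(1-\frac j{m_i}\Big)U_{i-1}-\frac j{m_i}U_i+C_2\sqrt{m_i\Gamma}\Big)\le R^{-t}.
\]
If $i=1$, the trace is at most $1\le R^{m_1-t}$.

Extend operators by the identity on later sites, and set
\[
W_0=\II,\qquad W_t=\Pi_tW_{t-1},\qquad A_t=\rho^{\ot t}\,W_t^*W_t\qquad(1\le t\le n_0).
\]
The contraction $W_t$ commutes with $\rho^{\ot t}$, and it satisfies
$W_t^*W_t\le W_{t-1}^*W_{t-1}$ and $W_tW_t^*\le\Pi_t$. Hence \eqref{sel} holds for
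$t\le n_0$ with $t_0=m_1$.

Write $W=W_{n_0}$. Since $W=PW$, we have $A_{n_0}=\e^{-u}\tilde P$, where
$\tilde P=W^*W/k$ has trace at most $1$. The telescoping identity
$P-W=\sum_{t=1}^{n_0}P(\II-\Pi_t)W_{t-1}$ and Lemma~\ref{lem:early} give
\[
\|P-W\|_2\le\sum_{t=1}^{n_0}\|P(\II-\Pi_t)\|_2\le\sqrt k\,(n+1)^{d^2+1}\e^{-2L}.
\]
Therefore, for large $n$,
\[
\|\tilde P-\bar P\|_1\le\frac{(\|W\|_2+\|P\|_2)\,\|P-W\|_2}{k}
\le2(n+1)^{d^2+1}\e^{-2L}\le\frac{\e^{-w}}8 .
\]
For $t>n_0$ put
$A_t=\min\{\e^{-u},R^{m_1-t}\}\,\tilde P\ot\rho^{\ot(t-n_0)}$. Then \eqref{sel}
holds for all $t$. The same construction applies to $\sigma$, $S$ and the $Q_i$,
with \eqref{V} in place of \eqref{U}. Lemma~\ref{lem:cond} now gives an admissible
pair with
\begin{align*}
\rho_n&\ge\min\{R^{n-m_1}\e^{-u},1\}\,\tilde P\ot\rho^{\ot(n-n_0)},\\
\sigma_n&\ge\min\{S^{n-m_1}\e^{-v},1\}\,\tilde Q\ot\sigma^{\ot(n-n_0)} .
\end{align*}
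The choice of $n_0$ ensures that $n-n_0\ge m_1+U_N/x$, so the first minimum equals
$1$. By \eqref{vw}, $\e^{-L}\le\e^{-w}/8$ for large $n$. Lemma~\ref{lem:test}
applies and yields
\[
-\log\beta_n(\e^{-L})\le(v-ny)_++w+O(\Gamma)\le nE(0)-(3\eta+o(1))\,nb^2 .
\]
Finally, $3\eta b^2=(1-\delta)^{2/3}\kappa\,a_n^{4/3}$, and $\delta$ was arbitrary.
\end{proof}

\begin{remark}
Theorem~\ref{thm:finite} needs only \eqref{dom}. So Theorems~\ref{thm:exp} and
\ref{thm:mod} remain true if the supremum defining $\beta_n^*$ runs over all
states satisfying \eqref{dom}, that is, over two balls for the max-relative
entropy. In both settings the two sets of states are convex. By minimax (see
\cite[Lemma 7]{HF26}), one test attains $\beta_n^*(\eps)$ for all pairs at once.
\end{remark}

\section{A single worst pair with lower factorization}\label{sec:lower}

\begin{proposition}\label{prop:single}
Let $R'>1$. There is an admissible pair of sequences of faithful states with
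\[
\rho_n\ge\rho_{n-1}\ot\rho/R',\qquad\sigma_n\ge\sigma_{n-1}\ot\sigma/R'\qquad(n\ge2),
\]
whose error $\beta_n$ can replace $\beta_n^*$ in Theorem~\ref{thm:exp} whenever
$\eps_n\to0$, and in Theorem~\ref{thm:mod} under its hypotheses.
\end{proposition}

\begin{proof}
Since $\beta_n\le\beta_n^*$, only lower bounds on $\beta_n$ are needed. For all
integers $n,l\ge1$, choose an admissible pair whose error at blocklength $n$ and
level $\e^{-l}$ is at least $\frac12\beta_n^*(\e^{-l})$. Mix these pairs with
weights proportional to $(nl)^{-2}$. Also mix in, with positive weights, pairs
satisfying \eqref{stein} for $\delta=1,\frac12,\frac13,\dots$. The conditions
\eqref{fact} are linear, so the mixture $\{\rho_n'\},\{\sigma_n'\}$ is admissible.

Put $q=1/R'$ and $\rho_0=1$, and define
\[
\rho_n=(1-q)\rho_n'+q\,\rho_{n-1}\ot\rho\qquad(n\ge1).
\]
Define $\sigma_n$ in the same way. These states are faithful and have the lower
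factorization property, and $\rho_1=\rho$. By induction, for $n\ge2$,
\[
\rho_n\le R\,[(1-q)\rho_{n-1}'+q\,\rho_{n-2}\ot\rho]\ot\rho=R\,\rho_{n-1}\ot\rho,
\]
and likewise for $\sigma_n$. So the pair is admissible.

If a component of weight $\pi/(1-q)$ has error $\beta_n'$, then
$\beta_n(\pi\eps)\ge\pi\beta_n'(\eps)$. Together with \eqref{stein}, this settles
Theorem~\ref{thm:exp} for $r=0$ and $\eps_n\to0$. In the remaining cases,
$L=\log(1/\eps_n)$ satisfies $L/\log n\to\infty$ and $L=O(n)$. The component
indexed by $n$ and $l=\lfloor L-5\log n\rfloor$ then gives
$\beta_n(\e^{-L})\ge n^{-5}\beta_n^*(\e^{-l})$ for large $n$. Since $l/L\to1$, and
$\log n=o(na_n^{4/3})$ in the setting of Theorem~\ref{thm:mod}(ii), the two
theorems give the result.
\end{proof}

\begin{remark}
The second part of \cite[Theorem 9]{RD18} states that lower factorization bounds
the moderate deviation exponent from above by
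$D(\rho\|\sigma)-\sqrt{2V(\rho\|\sigma)}\,a_n+o(a_n)$. We have not used it, and it
does not hold as stated. Let $\rho_n$ be the stationary binary Markov chain with
flip probability $1/4$, and let $\sigma_n$ be uniform. Both have the lower
factorization property with constant $2$, and $\rho_1=\sigma_1$. Yet counting the
flips separates them with both errors exponentially small.
\end{remark}

\section{Summary and discussion}

For faithful one-site states in finite dimension, we have determined the best
Stein and Hoeffding exponents that follow from the factorization property
\eqref{fact}. They are attained by the finite blocklength bound of
Theorem~\ref{thm:finite}, and for vanishing type I error they do not improve when
lower factorization with a constant greater than $1$ is added.

When the states do not commute, $R>1$ and $E(0)>0$, no fixed choice of $(\alpha,z)$
in \eqref{linear} reaches $E(0)$. At $\alpha=\alpha_0$, a finite $z$ loses an amount
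of order $z^{-2}$ in the exponent, while the constraint $\eps=\e^{-nr}$ costs an
amount of order $zr$. Balancing the two produces $r^{2/3}=a_n^{4/3}$.
Theorem~\ref{thm:mod} shows that admissible states really incur this loss, with
the same constant.

Two questions remain. First, when $\log(1/\eps)=O(\log^2n)$, and in particular for
fixed $\eps$, we have proved only the one-sided second-order bound of
Theorem~\ref{thm:mod}(i). We do not know the exact second-order term there.
Second, our optimality statements concern the hypothesis \eqref{fact} as it is
posed in \cite{RD18}. The sequences that we construct are not claimed to be Gibbs
states, or marginals of one state on the infinite chain. Better bounds may hold
within those smaller classes.

\appendix

\section{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

Put $X=\alpha\log\rho$, $Y=(1-\alpha)\log\sigma$ and $h=b/(1-\alpha)$. Then
\[
f(\theta,b)=-\frac{\log\tr\e^{Z(h)}}{1-\alpha},\qquad
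Z(h)=\frac1h\log\big(\e^{hX/2}\e^{hY}\e^{hX/2}\big).
\]
The product in parentheses is positive definite and analytic in $(\alpha,h)$, and
replacing $h$ by $-h$ inverts it. Its logarithm is therefore analytic and odd in
$h$, so $Z$ and $f$ are analytic and even. The symmetric
Baker--Campbell--Hausdorff formula gives
\[
Z(h)=X+Y+h^2\Big(\frac1{12}[Y,[Y,X]]-\frac1{24}[X,[X,Y]]\Big)+O(h^4).
\]
Since $\tau_\alpha$ is proportional to $\e^{X+Y}$, we have
$\tr\tau_\alpha[X+Y,M]=0$ for every $M$. Hence
$\tr\tau_\alpha[Y,[Y,X]]=\tr\tau_\alpha[X,[X,Y]]$, and
\[
\log\tr\e^{Z(h)}=\psi(\alpha)+\frac{h^2}{24}\tr\tau_\alpha[X,[X,Y]]+O(h^4).
\]
Now $X=\alpha(X+Y)+\alpha(1-\alpha)\Xi$ and
$[X,Y]=\alpha(1-\alpha)[\Xi,\log\tau_\alpha]$. So the last trace equals
$\alpha^2(1-\alpha)^2J_\alpha$. Substituting $h=b/(1-\alpha)$ completes the
proof.\qed

\section{Proof of Lemma~\ref{lem:early}}\label{app:early}

We test against a universal symmetric state, an idea due to Hayashi \cite{H09}.

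First, there is a constant $C'$, depending only on $\rho$, such that for all
states $\tau$ and all $|s|\le\frac12$,
\begin{equation}\label{mgf}
\tr\tau^{1+s}\rho^{-s}\le\exp\big(sD(\tau\|\rho)+C's^2\big).
\end{equation}
Indeed, in terms of the eigenvalues and eigenvectors of $\tau$ and $\rho$, the
left side is $\sum_{i,k}|\langle e_i,e_k'\rangle|^2p_i^{1+s}\lambda_k^{-s}$. At
$s=0$ it has value $1$ and derivative $D(\tau\|\rho)$. Its second derivative is
bounded uniformly in $\tau$, because $p^{1/2}\log^2p$ is bounded on $(0,1]$ and
$\rho$ is faithful.

Put $s=\sqrt{\ell/m}\le\frac12$, $C=2C'+6$ and $\gamma=ju/m-Cms$. By (E),
$\omega_j$ commutes with $\rho^{\ot j}$. Let $T_j$ be the projection on the
subspace where $\omega_j\ge\e^\gamma\rho^{\ot j}$. It commutes with
$\rho^{\ot j}$, and $\tr\rho^{\ot j}T_j\le\e^{-\gamma}$. This is the first
assertion.

For the second, let $\Pi=(\II-T_j)\ot\II$ and fix a state $\tau$. We distinguish
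two cases.

Suppose that $D(\tau\|\rho)\le u/m-(C'+4)s$. Apply (D) to the measurement
$\{P,\II-P\}$ and use \eqref{mgf}. This gives
\[
(\tr\tau^{\ot m}P)^{1+s}\e^{su}\le\e^{msD(\tau\|\rho)+C'\ell}\le\e^{su-4\ell},
\]
so $\tr\tau^{\ot m}P\le\e^{-2\ell}$.

Suppose instead that $D(\tau\|\rho)>u/m-(C'+4)s$. We have
$\II-T_j\le\e^{s\gamma}\omega_j^{-s}(\rho^{\ot j})^s$. By (E), $\omega_j$ commutes
with $\tau^{\ot j}$, and
$\tau^{\ot j}\omega_j^{-s}\le(m+1)^{d^2}(\tau^{\ot j})^{1-s}$. Using \eqref{mgf}
with $-s$, we obtain
\[
\tr\tau^{\ot m}\Pi\le(m+1)^{d^2}\exp\big(s\gamma-jsD(\tau\|\rho)+C'js^2\big)
\le(m+1)^{d^2}\e^{-2\ell}.
\]

In both cases, the Cauchy--Schwarz inequality gives
\[
|\tr P\tau^{\ot m}\Pi|\le(\tr\tau^{\ot m}P)^{1/2}(\tr\tau^{\ot m}\Pi)^{1/2}
\le(m+1)^{d^2}\e^{-\ell}.
\]
Finally, (E) gives $\bar P\le(m+1)^{d^2}P\omega_mP=(m+1)^{d^2}P\omega_m$.
Therefore
\[
\tr\bar P\,\Pi\le(m+1)^{d^2}\int|\tr P\tau^{\ot m}\Pi|\,\mathrm d\tau
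\le(m+1)^{2d^2}\e^{-\ell},
\]
which is the second assertion.\qed

\end{document}
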